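\documentclass[a4paper,11pt]{article}
\usepackage{mathpazo,fullpage,amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\kmed}{$k$-$\mathsf{median}$\xspace}
\newcommand{\kmean}{$k$-$\mathsf{means}$\xspace}
\newcommand{\minsum}{$k$-$\mathsf{minsum}$\xspace}
\newcommand{\NP}{$\mathsf{NP}$\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{\textbf{On Simple Proofs of Inapproximability\\ for Clustering Without Candidate Centers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \minsum objective and the continuous \kmed and \kmean objectives are basic models of clustering in which the input consists of the points alone. Cohen-Addad, Karthik, and Lee (SODA '21) proved that they are hard to approximate within factors $1.415$, $2-\eps$, and $4-\eps$ respectively. We give simpler proofs of all three bounds, and the simplification also improves the first. In the $\ell_\infty$-metric, we prove \NP-hardness of approximating:
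\begin{itemize}
\item \minsum within $3/2-\eps$, in dimension $O(\log n)$. The reduction is deterministic and starts from ordinary Label Cover. It needs no large girth, no concentration bounds, and no optimization over cluster sizes.
\item Continuous \kmed within $2-\eps$ and continuous \kmean within $4-\eps$, for constant $k$. Soundness is a two-line observation, and the basic PCP theorem replaces the Khot--Saket theorem. The refinements to $k=4$ and $k=2$ use the same coloring theorems as before.
\end{itemize}
\end{abstract}

\section{Introduction}

A clustering problem asks us to split a set of points into $k$ groups of mutually close points. The \minsum objective, which goes back to Sahni and Gonzalez~\cite{SG76}, charges every pair in a group its distance. The continuous \kmed and \kmean objectives charge every point its distance, or squared distance, to a center that may be placed anywhere in the space.

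The classical lower bounds for clustering, due to Guha and Khuller~\cite{GK99}, encode the sets of a covering problem as a list of candidate centers. The three objectives above have no such list. Cohen-Addad, Karthik, and Lee~\cite{CKL21} nevertheless proved hardness factors of $2-\eps$ and $4-\eps$ for continuous \kmed and \kmean. For \minsum they raised the factor from the $1+\eps$ of Guruswami and Indyk~\cite{GI03} to $1.415$, under randomized reductions. Recent work on \minsum~\cite{KLRSZ24,KLRSZ26} still quotes $1.415$, against an $O(\log n)$-approximation algorithm~\cite{BFSS19}, and we know of no other proof of it.

Most of the technical work in~\cite{CKL21} goes into \minsum, although the final reduction is easy to describe: two elements of a set system are at distance $1$ if some set contains both, and at distance $2$ otherwise. This leads to our question.

\begin{center}
\textit{Is there a short and elementary reason why these problems are hard to approximate?}
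\end{center}

\paragraph{Technical Barriers.}
There are two obstacles for \minsum. First, a cluster may be cheap because its pairs are covered by many different sets. To exclude this, \cite{CKL21} take a random lift of Feige's Max $k$-Coverage instances~\cite{F98}, count and delete its short cycles, and recover soundness by a Chernoff bound for negatively correlated variables. Second, clusters may have different sizes. For this they import coverage bounds for every budget from the tight hardness of Set Cover~\cite{GK99,DS14} and solve a variational problem. Its solution has four regimes, and $1.415$ comes from a numerical evaluation involving the Lambert $W$ function.

\subsection{Our Results}

We reprove the three clustering lower bounds of~\cite[Theorems 1.1 and 1.3]{CKL21}; see Table~\ref{table}. Their intermediate theorem on Max $k$-Coverage with large girth is neither used nor reproved.

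\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \minsum & Continuous \kmed\ / \kmean \\ \hline
\cite{CKL21} & $1.415$, randomized & $2-\eps$ / $4-\eps$, from Khot--Saket \\
This paper & $3/2-\eps$, deterministic & $2-\eps$ / $4-\eps$, from gap $3$-coloring \\ \hline
\end{tabular}
\caption{Hardness factors. In the last column $k$ is a constant depending on $\eps$.}\label{table}
\end{table}

\subsubsection{Results for \minsum}

\begin{theorem}[\minsum in $\ell_\infty$-metric]\label{thm:minsum}
Fix $\eps>0$. For an input consisting of an integer $k$ and $n$ points of $\ell_\infty^{O(\log n)}$, the following cases are \NP-hard to tell apart:
\begin{itemize}
\item \textbf{\emph{Completeness}}: Some $k$-clustering has \minsum cost at most $1$.
\item \textbf{\emph{Soundness}}: Every $k$-clustering has \minsum cost at least $3/2-\eps$.
\end{itemize}
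\end{theorem}

The main idea is to replace coverage by a quadratic quantity. Take a system of $r$-element sets on $n=kr$ points. Assign points to sets containing them, and let $\Phi$ be the largest possible sum of squared loads. We show, up to small errors, that
\[
\text{cost}\ \ge\ 2nr-\Phi,\qquad\text{and}\qquad \Phi\le nr/2\ \text{ in the soundness case.}
\]
The first inequality only requires the sets to have small pairwise intersections, which an explicit product construction provides. Cluster sizes enter only through $\sum_C|C|^2\ge nr$. For the second inequality, an optimal assignment serves the sets in some order, and each set loses the points that were taken before its turn. Locally the sets behave like independent events, so a set served after an $x$ fraction of the points is gone keeps a $1-x$ fraction of its own. The average of $1-x$ is $1/2$.

The set system is a variant of Feige's partition system~\cite{F98}; see~\cite{Mos15,Man20} for its use with projection games. Replacing each set by many copies, and the $\{1,2\}$-metric, are taken from~\cite{CKL21}. Covering with small intersections was studied earlier in~\cite{KAR00}. The value $1/2$ agrees with the coverage profile of Feige's instances used in~\cite{FLT04,CFJ08,CKL21}. Our contribution is the passage through $\Phi$ and the direct proofs of the two inequalities.

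\subsubsection{Results for Continuous \kmean and \kmed}

\begin{theorem}[Informal statement of Theorem~\ref{thm:cont}]\label{thm:introcont}
For each $\eps>0$ and a suitable constant $k$, continuous \kmed and \kmean on $n$ points of $\ell_\infty^n$ are \NP-hard to approximate within $2-\eps$ and $4-\eps$ respectively. One may take $k=4$, and under the Unique Games Conjecture one may take $k=2$.
\end{theorem}

We keep the idea of~\cite{CKL21} of reducing from coloring, with adjacent vertices placed at distance $4$. Their soundness proof extracts a large matching from each cluster. We only observe that an open ball of radius $2$ contains no edge. For the first sentence of the theorem, we also replace the result of Khot and Saket~\cite{KS12} by a graph product.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation and states every external result that we use. Section~\ref{sec:pack} shows that $\Phi$ is hard to approximate, and Section~\ref{sec:minsum} deduces Theorem~\ref{thm:minsum}. Section~\ref{sec:cont}, which is independent of those two, proves Theorem~\ref{thm:introcont}.

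\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} We write $[B]=\{1,\dots,B\}$. In a graph $H$, the neighborhood of $v$ is $N(v)$ and the size of a largest independent set is $\alpha(H)$. Implicit constants may depend on $\eps$.

\paragraph{Clustering Objectives.} A $k$-clustering of $P$ is a partition into at most $k$ clusters. Its \minsum cost is $\sum_C\sum_{p,q\in C}\dist(p,q)$, where pairs are ordered. For a finite set $Z\subset\R^m$ of centers, the \emph{$s$-cost} of $P\subset\R^m$ is $\sum_{p\in P}\min_{c\in Z}\|p-c\|_\infty^s$. This is the \kmed cost for $s=1$ and the \kmean cost for $s=2$.

\paragraph{Starting Problems.} A Label Cover instance is a bipartite graph $(X,Y,E)$ with alphabets $L,R$ and a map $\pi_{vy}:L\to R$ for each edge $(v,y)$. A labeling $\lambda$ maps $X$ to $L$ and $Y$ to $R$. It satisfies $(v,y)$ if $\pi_{vy}(\lambda(v))=\lambda(y)$. The only input to Theorem~\ref{thm:minsum} is the following standard result, obtained by parallel repetition of the clause--variable game for 3SAT-5.

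\begin{theorem}[\cite{AS98,ALMSS98,Raz98}; see {\cite[Section 2]{F98}}]\label{thm:lc}
For each $\eta>0$ there are constants $\Delta,D,|L|,|R|\ge2$ with the following property. Given a Label Cover instance in which all degrees in $X$ equal $\Delta$ and all degrees in $Y$ equal $D$, it is \NP-hard to tell whether some labeling satisfies every edge or no labeling satisfies more than an $\eta$ fraction of the edges.
\end{theorem}

The first sentence of Theorem~\ref{thm:introcont} uses only this form of the basic PCP theorem.

\begin{theorem}[Petrank~\cite{Pet94}]\label{thm:petrank}
For some $c_0>0$, it is \NP-hard to tell whether a graph is $3$-colorable or every $3$-coloring leaves at least a $c_0$ fraction of its edges monochromatic.
\end{theorem}

For the specific values $k=4$ and $k=2$ we rely, as~\cite{CKL21} do, on deeper results.

\begin{theorem}[\cite{KMS17,DKKMS18a,DKKMS18b,BKS19,KMS18}; \cite{BK09}]\label{thm:smallk}
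Let $k=4$, or let $k=2$ and assume the Unique Games Conjecture. For each $\delta>0$, given an $n$-vertex graph $H$, it is \NP-hard to tell whether $k$ independent sets cover all but $\delta n$ vertices or $\alpha(H)\le\delta n$.
\end{theorem}

\section{Hardness of Quadratic Packing with Small Intersections}\label{sec:pack}

Consider a family of subsets of $P$, which we call \emph{blocks}. A \emph{packing} chooses a subset $A_T\subseteq T$ of every block $T$, possibly empty, so that the chosen subsets are pairwise disjoint. Define
\[
\Phi:=\max_{\text{packings}}\ \sum_T|A_T|^2 .
\]

\begin{theorem}\label{thm:pack}
For each $\gamma\in(0,1)$ there are positive integers $d,B,r$ with $r\ge B\ge(2d/\gamma)^2$ and the following property. Suppose we are given blocks of size $r$ on $n=kr$ points, where each point lies in at most $d$ blocks and any two blocks share at most $r/B$ points. Then these cases are \NP-hard to tell apart:
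\begin{itemize}
\item \textbf{\emph{Completeness}}: Some $k$ blocks partition the points.
\item \textbf{\emph{Soundness}}: $\Phi\le(1/2+3\gamma)\,nr$.
\end{itemize}
\end{theorem}

\begin{proof}
Take an instance from Theorem~\ref{thm:lc} with $\eta=\gamma^3$. Put $d=|L||R|$ and $B=\lceil 2d/\gamma\rceil^2$.

\paragraph{Construction.}
A point is a pair $(y,f)$, where $y\in Y$ and $f:R\to N(y)\times[B]^L$ is any function. Let $P_y$ be the set of points with first entry $y$. Its size $M=(DB^{|L|})^{|R|}$ is a constant, and $n=|Y|M$. For $v\in X$, $a\in L$ and $j\in[B]$, define the block
\[
T_{v,a,j}:=\bigl\{(y,f):\ y\in N(v)\text{ and } f(\pi_{vy}(a))=(v,z)\text{ for some $z$ with }z_a=j\bigr\}.
\]
Write $\mu_y(A)=|A\cap P_y|/M$. Under $\mu_y$ the values $f(b)$, $b\in R$, are independent and uniform. For $y\in N(v)$, the block $T_{v,a,j}$ is an event of probability $1/(DB)$ that depends only on $f(b)$, where $b=\pi_{vy}(a)$. We say that it \emph{reads $b$ at $y$}. Thus each block has size $r=\Delta M/(DB)\ge B$. Since $|X|\Delta=|Y|D$, we have $n=kr$ with $k=|X|B$.

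A block $T_{v,a,j}$ containing $(y,f)$ is determined by $a$ and the label it reads at $y$, so there are at most $d$ such blocks. Next, suppose two blocks meet inside $P_y$. If they read different labels, they are independent. Otherwise they have the same $v$ and constrain different entries of the same $z$. In both cases one has conditional probability at most $1/B$ given the other. Summing over $y$, they share at most $r/B$ points.

\paragraph{Completeness.}
Let $\lambda$ satisfy every edge. Then $(y,f)\in T_{v,\lambda(v),j}$ exactly when $f(\lambda(y))=(v,z)$ with $z_{\lambda(v)}=j$. This holds for exactly one pair $(v,j)$, so these $k$ blocks partition the points.

\paragraph{Soundness.}
Take an optimal packing, and number the blocks $T_1,T_2,\dots$ so that their chosen subsets satisfy $|A_1|\ge|A_2|\ge\cdots$. Then
\begin{equation}\label{eq:order}
A_i\cap T_h=\emptyset\qquad\text{for }h<i,
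\end{equation}
since moving a point from $A_i$ to $A_h$ would increase the sum of squares. Call $T_i$ \emph{heavy} if $|A_i|\ge\gamma r$. The heavy blocks are $T_1,\dots,T_\ell$ for some $\ell\le k/\gamma$, and the others contribute at most $\gamma nr$ to $\Phi$. Let $U_{y,b}$ be the union of the heavy blocks that read $b$ at $y$. Let $\theta_y=\max_b\mu_y(U_{y,b})$, and let $\theta$ be the average of $\theta_y$ over $Y$. It suffices to show that $\Phi\le(1/2+\theta+\gamma)nr$ and that $\theta\le2\gamma$.

\medskip\noindent\emph{Bounding $\Phi$.}
Fix $y$ and put $m_i=\mu_y(A_i)$. Consider $i\le\ell$ with $m_i>0$, and let $T_i$ read $b$ at $y$. Let $W$ be the union of the earlier blocks that read a label other than $b$ at $y$. Then $W$ is independent of $T_i$, and $A_i\subseteq T_i\setminus W$ by~\eqref{eq:order}. Inside $P_y$, the disjoint sets $A_1,\dots,A_i$ all lie in $W\cup U_{y,b}$. Hence
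\[
DB\,m_i\ \le\ 1-\mu_y(W)\ \le\ 1-(m_1+\dots+m_i)+\theta_y .
\]
Multiply by $m_i$ and sum. With $m=m_1+\dots+m_\ell\le1$, we get
\[
DB\sum_{i\le\ell}m_i^2\ \le\ m-\frac{m^2}{2}+\theta_y\ \le\ \frac12+\theta_y .
\]
Each $A_i$ meets at most $\Delta$ of the sets $P_y$, so Cauchy--Schwarz gives
\[
\sum_{i\le\ell}|A_i|^2\ \le\ \Delta M^2\sum_y\sum_{i\le\ell}\mu_y(A_i)^2\ \le\ rM\sum_y\Bigl(\frac12+\theta_y\Bigr)=\Bigl(\frac12+\theta\Bigr)nr .
\]

\medskip\noindent\emph{Bounding $\theta$.}
This is the usual list decoding. Let $\lambda(y)$ be a label $b$ attaining $\theta_y$. For $v\in X$ and $z\in[B]^L$, let $\Lambda(v,z)=\{a: T_{v,a,z_a}\text{ is heavy}\}$. For a uniform edge $(v,y)$ and an independent uniform $z$, the definitions and regularity give
\[
\Pr\bigl[\lambda(y)\in\pi_{vy}(\Lambda(v,z))\bigr]=\theta,
\qquad
\mathbb{E}\,|\Lambda(v,z)|=\frac{\ell}{|X|B}\le\frac1\gamma .
\]
By Markov's inequality, $|\Lambda(v,z)|>\gamma^{-2}$ with probability at most $\gamma$. Draw $z$, and label each $v$ by a uniform element of $\Lambda(v,z)$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $\gamma^2(\theta-\gamma)$. It is also at most $\eta=\gamma^3$, so $\theta\le2\gamma$.
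\end{proof}

\section{Inapproximability of \minsum}\label{sec:minsum}

The \emph{$\{1,2\}$-metric} of a graph puts adjacent vertices at distance $1$ and all other distinct vertices at distance $2$. We prove the gap for such a metric and then embed it.

\begin{proof}[Proof of Theorem~\ref{thm:minsum}]
Assume $\eps<1$, and take an instance from Theorem~\ref{thm:pack} with $\gamma=\eps/6$. Join two points by an edge if some block contains both. Use the $\{1,2\}$-metric of this graph, with the same $k$.

\paragraph{Completeness.} A partition into $k$ blocks costs $kr(r-1)\le nr$.

\paragraph{Soundness.}
Fix a $k$-clustering and one of its clusters $C$. As long as some block contains at least $r/\sqrt B$ remaining points of $C$, remove all the remaining points of $C$ in that block and call them a \emph{piece}. This produces pieces $Q_1,\dots,Q_t$ from blocks $T_1,\dots,T_t$, where $t\le|C|\sqrt B/r$. An edge of $C$ that is not inside a piece is of one of two kinds.
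\begin{itemize}
\item Neither end is ever removed. Each point is on at most $dr/\sqrt B$ such edges, by the stopping rule.
\item One end $q$ is in $Q_i$, and the other end $p$ remains after step $i$. Then $p\notin T_i$, so $q\in T\cap T_i$ for some block $T\ne T_i$ containing $p$. For each $p$, there are at most $d\cdot t\cdot r/B\le d|C|/\sqrt B$ such points $q$.
\end{itemize}
Since $2d/\sqrt B\le\gamma$, the number $e(C)$ of edges in $C$ satisfies
\[
2e(C)\ \le\ \sum_i|Q_i|^2+\gamma|C|\,(r+|C|).
\]
Do this for every cluster. Merging the pieces that came from the same block gives a packing, so the squared sizes of all the pieces sum to at most $\Phi$. The cost of $C$ is $2|C|^2-2|C|-2e(C)$. Using $\sum_C|C|^2\ge n^2/k=nr$ and $2\le\gamma r$, the total cost is at least
\[
(2-\gamma)\sum_C|C|^2-2n-\gamma nr-\Phi\ \ge\ (2-3\gamma)\,nr-\Phi\ \ge\ \Bigl(\frac32-\eps\Bigr)nr .
\]

The graph has maximum degree at most $dr=O(1)$. Embedding it by Lemma~\ref{lem:embed} below and dividing all coordinates by $nr$ completes the proof.
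\end{proof}

The embedding lemma is due to Guruswami and Indyk~\cite{GI03}. We include a short deterministic proof, using a coloring device known from the study of boxicity~\cite{CFS08}.

\begin{lemma}\label{lem:embed}
The $\{1,2\}$-metric of a graph with $n\ge2$ vertices and maximum degree $g=O(1)$ embeds isometrically into $\ell_\infty^{O(\log n)}$, in polynomial time.
\end{lemma}

\begin{proof}
Color the vertices greedily with $g^2+1$ colors so that any two within two steps of each other differ. Each set $S$ of one or two colors induces a subgraph whose components are single vertices or edges. Give these components distinct strings in $\{\pm1\}^{\lceil\log_2n\rceil}$. Let $\varphi_S(p)$ be the string of the component of $p$, or the zero vector if the color of $p$ is not in $S$. Concatenate the maps $\varphi_S$.

Distinct nonadjacent vertices are at distance $2$, as witnessed by the set of their colors. Adjacent vertices $p,q$ never receive opposite signs, and they are at distance $1$ under $\varphi_S$ when $S$ consists of the color of $p$.
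\end{proof}

\section{Inapproximability of Continuous \kmean and \kmed}\label{sec:cont}

As in~\cite{CKL21}, the lower bound holds even against solutions that open extra centers.

\begin{theorem}\label{thm:cont}
For each $\eps>0$ and positive integer $w$ there is a constant $k$ such that, for $s\in\{1,2\}$ and an input of $n$ points of $\ell_\infty^n$, the following cases are \NP-hard to tell apart:
\begin{itemize}
\item \textbf{\emph{Completeness}}: Some $k$ centers have $s$-cost at most $n$.
\item \textbf{\emph{Soundness}}: Any $wk$ centers have $s$-cost at least $(2^s-\eps)\,n$.
\end{itemize}
The statement also holds with $k=4$, and with $k=2$ under the Unique Games Conjecture.
\end{theorem}

We first obtain the coloring gap that we need. Gaps of this kind for the chromatic number go back to~\cite{LY94,KLS00}. The proof combines two standard tools, the conflict graph of~\cite{FGLSS96} and amplification by graph products as in~\cite{FK98}.

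\begin{lemma}\label{lem:color}
For each $\delta>0$ there is a constant $k$ such that it is \NP-hard to tell whether an $n$-vertex graph $H$ is $k$-colorable or has $\alpha(H)\le\delta n/k$.
\end{lemma}

\begin{proof}
Let $G$ be a graph with $m$ edges from Theorem~\ref{thm:petrank}. Choose $t$ with $(1-c_0)^t\le\delta$ and put $k=6^t$. A \emph{colored edge} is an edge of $G$ together with one of the six proper $3$-colorings of its two ends. The vertices of $H$ are the $n=km^t$ sequences of $t$ colored edges. Two sequences are adjacent if, in some position, their entries give different colors to the same vertex of $G$.

Suppose $\chi$ is a proper $3$-coloring of $G$. For any permutations $\sigma_1,\dots,\sigma_t$ of the three colors, the sequences whose $i$th entry agrees with $\sigma_i\circ\chi$ for every $i$ form an independent set. These $k$ sets cover $H$.

In the other case, take an independent set of $H$. The entries occurring in a given position all agree with a single $3$-coloring of $G$, so there are at most $(1-c_0)m$ of them. Hence $\alpha(H)\le(1-c_0)^tm^t\le\delta n/k$.
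\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $H$ be a graph on vertex set $V$ from Lemma~\ref{lem:color}, with $\delta=\eps/(4w)$.

\paragraph{Construction.}
For $v\in V$, let $p_v\in\R^V$ equal $2$ at $v$, $-2$ on $N(v)$, and $0$ elsewhere. Adjacent vertices give points at distance $4$.

\paragraph{Completeness.}
For an independent set $I$, let $c_I$ equal $1$ on $I$ and $-1$ elsewhere. If $v\in I$, then $p_v$ takes values in $\{0,2\}$ on $I$ and in $\{0,-2\}$ outside $I$, so $\|p_v-c_I\|_\infty=1$. The $k$ color classes therefore give centers of $s$-cost at most $n$.

\paragraph{Soundness.}
By the triangle inequality, the vertices whose points are at distance less than $2$ from a given center form an independent set. So any $wk$ centers have $s$-cost at least
\begin{equation}\label{eq:ball}
2^s\bigl(n-wk\,\alpha(H)\bigr),
\end{equation}
which is at least $(2^s-\eps)n$.

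\paragraph{Four and two centers.}
Take $H$ from Theorem~\ref{thm:smallk} instead. Every $p_v$ is within distance $3$ of every $c_I$, so the completeness cost is at most $(1+8\delta)n$. By~\eqref{eq:ball}, the soundness cost is at least $2^s(1-wk\delta)n$. Choose $\delta$ small enough and divide all coordinates by $1+8\delta$.
\end{proof}

Recent preprints announce a proof of the Unique Games Conjecture~\cite{OAI26a} and the hardness of finding linear-size independent sets in $3$-colorable graphs~\cite{OAI26b}. With these as input, the same proof gives $k=2$ and $k=3$ unconditionally. None of the theorems above depends on them.

\end{document}
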